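# NONEXISTENCE OF MINIMAL SOLUTIONS OF VARIATIONAL PROBLEMS WITHOUT UNIFORM COERCIVITY IN THE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that minimal solutions on a half-line exist for every integrand in a large class whose members are coercive in the state, uniformly in time. We study how far this coercivity can be relaxed for integrands $\frac12|u|^2+V(t,x)$, $x\in R^n$. Consider a closed, translation invariant, unital algebra of bounded uniformly continuous potentials which are almost periodic in $x$, uniformly in $t$. If its elements have no common nonzero period, then a generic element has no minimal solution on any half-line. We characterize the algebras of this type in which every potential has a minimal solution. We also find exactly which confining terms $\frac12k(t)|x|^2$, with $k\ge0$ continuous, guarantee existence for all bounded continuous $V$. For $k(t)=c\,(t+3)^{-2}/\log(t+3)$ the condition is $c>1$.

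## INTRODUCTION

Trajectories which minimize an integral functional on every bounded part of an infinite interval appear in optimal control (Halkin [4]), in Aubry–Mather theory (Aubry and Le Daeron [1], Moser [7]) and in the theory of the forced Burgers equation (E, Khanin, Mazel and Sinai [3], Bakhtin, Cator and Khanin [2]).

An absolutely continuous (a.c.) function $x:[s,\infty)\to R^n$ is a *minimal solution* for an integrand $f$ if for every $T>s$ it minimizes
$$\int_s^T f(t,x(t),x'(t))\,dt$$
among the a.c. functions with the same values at $s$ and $T$. Overtaking optimal and weakly overtaking optimal functions are minimal solutions. So a problem without minimal solutions has no solution in these senses either.

Zaslavski [8, Theorem 1.1] obtained a minimal solution from every initial state for every integrand in a complete metric space $\mathfrak M$. The dependence on time is essentially arbitrary. The state is controlled by a bound $f\ge\psi(|x|)-a$, where $\psi$ may tend to infinity as slowly as we please. It is natural to ask whether this bound is needed for existence, or only for the boundedness of solutions.

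For $f=\frac12|u|^2+V(t,x)$ with bounded $V$, the bound is not needed if $V$ is periodic in $x$. By an argument of Fathi (see [5, Appendix B]), it is also not needed if $V$ is periodic in $t$. The closest negative result is due to Khanin, Khmelev and Sobolevskii [5]. They constructed a bounded potential for which the minimizers with one free end have unbounded velocities at the other end as the horizon grows. This defeats one way of producing minimal solutions, but does not exclude those which come from other terminal conditions. In a related direction, Lions and Souganidis [6] showed that Hamilton–Jacobi equations in stationary media need not have sublinear correctors.

In this paper we show that all minimal solutions can be absent, whatever their initial time, initial state and growth. For almost periodic potentials without a common period this is the generic situation, in every dimension. We then find the exact amount of quadratic confinement which restores existence.

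From [5] we take the logarithmic velocity estimate (Proposition 2.1) and the idea of a front moving with speed of order $\log(T/t)$. Our fronts are closed surfaces which contract to a point, so that no trajectory starting inside can avoid them. They are assembled from approximate solutions for a given potential, whose dependence on time need not have any average.

Section 1 contains the statements and Section 2 some auxiliary facts. The contracting surfaces are constructed in Section 3, and the theorems are proved in Sections 4 and 5.

## 1. Statements of main results

The space $\mathfrak M$ of [8], with state space $R^n$, consists of the continuous integrands $f(t,x,u)$ with the following properties:

- (Ai) $f$ is convex in $u$;
- (Aii) $f$ is bounded on $[0,\infty)\times E$ for each bounded $E\subset R^{2n}$;
- (Aiii) $f\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$, where $a>0$ and $\psi\ge0$ increases to infinity;
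- (Aiv), (Av) for bounded $x$, the function $f$ is uniformly continuous in $(x,u)$, uniformly in $t$, with the error measured relative to $f$ for large $|u|$ and absolutely for bounded $|u|$.

For a continuous function $V$ we set
$$I^V(T_1,T_2,x)=\int_{T_1}^{T_2}\Big[\tfrac12|x'(t)|^2+V(t,x(t))\Big]dt .$$
Denote by $U^V(T_1,T_2,a,b)$ its infimum over the a.c. functions with $x(T_1)=a$, $x(T_2)=b$. A function attaining this infimum is a *$V$-minimizer*. Minimal solutions for $\frac12|u|^2+V$ are called *$V$-minimal*.

If $V$ is bounded and uniformly continuous, this integrand satisfies all the assumptions above except the bound by $\psi(|x|)$. After adding any continuous function of $x$ which tends to $+\infty$ as $|x|\to\infty$, it belongs to $\mathfrak M$ for suitable $a,\psi$.

We say that $V:R\times R^n\to R$ is *almost periodic in $x$* if for each $\eta>0$ there is $L>0$ such that every ball of radius $L$ in $R^n$ contains a vector $\xi$ with
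$$\sup_{t,x}|V(t,x+\xi)-V(t,x)|\le\eta. \tag{1.1}$$

Let $\mathfrak V$ be an algebra of bounded uniformly continuous real functions on $R\times R^n$ which are almost periodic in $x$. We call $\mathfrak V$ *admissible* if it contains the constants, is closed in the supremum norm and is invariant under the translations of $R\times R^n$. Denote by $\Pi\subset R\times R^n$ the group of common periods of its elements.

For $\nu\in\{0,1,\dots,\infty\}$ let $\mathfrak V^\nu$ be the space of functions whose partial derivatives of order at most $\nu$ belong to $\mathfrak V$. With the topology of uniform convergence of these derivatives it is completely metrizable.

**Theorem 1.1.** *Let $\mathfrak V$ be admissible, $\Pi=\{0\}$ and $0\le\nu\le\infty$. Then there is a dense $G_\delta$ set $\mathcal G\subset\mathfrak V^\nu$ such that for each $V\in\mathcal G$ and each $s\ge0$ there is no $V$-minimal solution on $[s,\infty)$.*

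The theorem applies, for example, to:

- all bounded uniformly continuous potentials which are almost periodic in $x$;
- the Bohr almost periodic functions of $(t,x)$;
- the quasi-periodic potentials $W(t,x,\alpha_0t+\alpha_1x_1+\dots+\alpha_nx_n)$, where $W$ is continuous on $R^{n+2}/Z^{n+2}$ and $1,\alpha_0,\dots,\alpha_n$ are fixed rationally independent numbers.

In the last example $\nu$ measures the smoothness of $V$ in $(t,x)$. We do not assert that $W$ is smooth on the torus.

**Theorem 1.2.** *For an admissible algebra $\mathfrak V$ the following properties are equivalent:*

*(i) $\Pi$ contains a vector $(\tau,\xi)$ with $\tau\ne0$, or $n$ linearly independent vectors of the form $(0,\xi)$;*

*(ii) for each $V\in\mathfrak V$, $s\ge0$ and $z\in R^n$ there is a $V$-minimal solution on $[s,\infty)$ with $x(s)=z$;*

*(iii) each $V\in\mathfrak V^\infty$ has at least one minimal solution on some half-line.*

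For $n=1$, property (i) says that $\Pi\neq\{0\}$. In this case either every potential in $\mathfrak V$ has minimal solutions from every point, or a generic potential has none.

**Corollary 1.1.** *Let $V\in\mathcal G$ be as in Theorem 1.1 and let $s\ge0$. Then there is no continuous function $S:[s,\infty)\times R^n\to R$, of any growth, such that*
$$S(T_1,a)=\inf_{b\in R^n}\{U^V(T_1,T_2,a,b)+S(T_2,b)\}\qquad(s\le T_1<T_2,\ a\in R^n). \tag{1.2}$$

The next result determines how fast a quadratic confinement may fade with time.

**Theorem 1.3.** *Let $k:[0,\infty)\to[0,\infty)$ be continuous, let $y''=ky$, $y(0)=y'(0)=1$, and consider*
$$f(t,x,u)=\tfrac12|u|^2+\tfrac12k(t)|x|^2+V(t,x). \tag{1.3}$$

*1. If $\int_0^\infty dt/y(t)<\infty$, then for each bounded continuous $V$, each $s\ge0$ and each $z\in R^n$ there is a minimal solution on $[s,\infty)$ with $x(s)=z$.*

*2. If $\int_0^\infty dt/y(t)=\infty$, then for each $\epsilon\in(0,1]$ there is a continuous $V$ with $0\le V\le\epsilon$, having bounded $x$-derivatives of all orders, for which there is no minimal solution on any half-line.*

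The potential in Assertion 2 is given explicitly by (5.4). It is $C^\infty$ when $k$ is, in particular when $k=0$.

**Corollary 1.2.** *Let $k(t)=c\,(t+3)^{-2}/\log(t+3)$ with $c\ge0$. The integrand (1.3) has a minimal solution for every bounded continuous $V$ if and only if $c>1$.*

Finally, (Aii) cannot be relaxed by allowing any growth in time.

**Corollary 1.3.** *Let $\rho:[0,\infty)\to[0,\infty)$ be continuous with $\rho(t)\to\infty$. There is a continuous integrand $f$ without minimal solutions on any half-line which satisfies (Ai), (Aiv), (Av) and, for suitable $a,\psi$, (Aiii), and for which $f-\rho(t)$ satisfies (Aii).*

## 2. Preliminary results

For $p\in R^n$ set
$$J^V_p(T_1,T_2,x)=\int_{T_1}^{T_2}\Big[\tfrac12|x'(t)-p|^2+V(t,x(t))\Big]dt .$$
The difference $J^V_p-I^V$ depends only on $p$, the interval and the endpoints of $x$. Hence both functionals have the same minimizers with fixed endpoints. Adding a constant to $V$ does not change them either. If $V$ is continuous and bounded below, the direct method gives minimizers on bounded intervals with one or both endpoints fixed.

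**Proposition 2.1** (cf. [5, Section 2]). *Let $\sup V-\inf V\le B$, let $x$ be a $V$-minimizer on $[s,T]$ and put $w(h)=(x(s+h)-x(s))/h$. Then for $0<h_0\le h\le T-s$*
$$\int_s^{s+h}|x'-w(h)|^2dt\le2Bh,\qquad |w(h)-w(h_0)|\le2\sqrt B\,\big(1+\log_2(h/h_0)\big).$$

*Proof.* For the first inequality, compare $x$ with the affine function on $[s,s+h]$, using $J^V_{w(h)}$. If $h/2\le h_1\le h$, this inequality and Jensen's inequality give $|w(h_1)-w(h)|^2\le2Bh/h_1\le4B$. Iteration yields the second inequality. ∎

**Proposition 2.2.** *Let continuous functions $V_j$ converge locally uniformly to $V$. Let $x_j$ be $V_j$-minimizers on $[s,T_j]$, where $T_j\to\infty$. Assume that for each $T>s$ the functions $x_j$ with large $j$ are bounded in $H^1(s,T)$. Then a subsequence converges locally uniformly to a $V$-minimal solution.*

*The boundedness assumption holds if the $V_j$ are uniformly bounded and $x_j(s)$, $x_j(s+h_0)$ are bounded for some $h_0>0$.*

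*Proof.* A diagonal subsequence converges to a function $x$, uniformly and weakly in $H^1$ on bounded intervals. Let $w\in H^1(s,T)$ have the same endpoints as $x$. Adding to $w$ affine functions which tend to zero, we obtain $w_j$ with the same endpoints as $x_j$. Then
$$I^V(s,T,x)\le\liminf I^{V_j}(s,T,x_j)\le\lim I^{V_j}(s,T,w_j)=I^V(s,T,w).$$
The last assertion follows from Proposition 2.1. ∎

For $s\ge0$ and $M>0$, denote by $\mathcal F(s,M)$ the set of bounded continuous potentials which have a minimal solution on $[s,\infty)$ with $|x(s)|,|x(s+1)|\le M$. Proposition 2.2 has the following consequence.

**Corollary 2.1.** *The set $\mathcal F(s,M)$ contains the locally uniform limits of its uniformly bounded sequences.*

The next proposition contains the known periodic cases. We include the short proof.

**Proposition 2.3.** *Property (i) of Theorem 1.2 implies property (ii).*

*Proof.* We may assume that $0\le V\le B$. Suppose that $(\tau,\xi)$ is a period with $\tau>0$. Put $p=\xi/\tau$, and for $T>s+2\tau$ let $x$ minimize $J^V_p(s,T,\cdot)$ subject only to $x(s)=z$. Compare $x$ with the function which starts at $z$, is affine on $[s,s+2\tau]$ and equals $x(t-\tau)+\xi$ for $t\ge s+2\tau$. With $\Delta=x(s+\tau)-z-\xi$ we get
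$$\frac{|\Delta|^2}{2\tau}+J^V_p(s+\tau,T,x)\le\frac{|\Delta|^2}{4\tau}+2B\tau+J^V_p(s+\tau,T-\tau,x).$$
Therefore $|\Delta|^2\le8B\tau^2$.

Suppose instead that there are $n$ independent spatial periods, and define $x$ in the same way with $p=0$. There is a period $(0,\xi)$ with $|x(s+1)+\xi-z|\le L$, where $L$ depends only on $\Pi$. Compare $x$ with the function which starts at $z$, is affine on $[s,s+1]$ and then equals $x+\xi$. This gives $|x(s+1)-z|^2\le L^2+2B$.

In both cases Proposition 2.2 applies as $T\to\infty$. ∎

## 3. A contracting family of approximate solutions

**Proposition 3.1.** *Let $V$ be bounded, continuous and almost periodic in $x$. Let $s\ge0$, $M,H>0$ and $\epsilon\in(0,1]$. Then there is a nonempty compact set $\Omega\subset R\times R^n$ with the following property. If $\varphi$ is continuous, $0\le\varphi\le\epsilon$, $\varphi=\epsilon$ on $\Omega$ and $\varphi=0$ at distance at least $H$ from $\Omega$, then $V-\varphi\notin\mathcal F(s,M)$.*

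We may assume that $0\le V\le B$ with $B\ge1$, and we write $J_p=J_p^V$. In this section the constants $C$, and those implied by $O(\cdot)$, depend only on $n$ and $B$. In particular they do not depend on $p$.

We use two parameters. The number $\kappa\in(0,1/8)$ is small, depending only on $n,B,\epsilon$. The number $t_0\ge s+3$ is large, depending on $\kappa,V,s,M,H$. Set
$$t_j=(1+\kappa^2)^jt_0,\qquad \ell_j=t_{j+1}-t_j=\kappa^2t_j .$$
Let $L$ correspond to $\eta=\kappa$ in (1.1). We require that $L\le\kappa\ell_0$.

*Discretization.* Let $\mu_j(p)$ be the infimum of $J_p(t_j,t_{j+1},\cdot)$ with both endpoints free. Clearly $0\le\mu_j(p)\le B\ell_j$. Put $\omega(r)=r+r^2$. If $J_q(t_j,t_{j+1},x)=O(\ell_j)$, then $\int_{t_j}^{t_{j+1}}|x'-q|\,dt=O(\ell_j)$ by the Cauchy–Schwarz inequality. Expanding the square gives
$$J_p(t_j,t_{j+1},x)\le J_q(t_j,t_{j+1},x)+C\ell_j\,\omega(|p-q|). \tag{3.1}$$
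Applying this to minimizing sequences, we obtain
$$|\mu_j(p)-\mu_j(q)|\le C\ell_j\,\omega(|p-q|). \tag{3.2}$$

For each $q\in\kappa Z^n$ choose an a.c. function $\gamma_{j,q}$ with
$$J_q(t_j,t_{j+1},\gamma_{j,q})\le\mu_j(q)+\kappa\ell_j,$$
and set
$$D_{j,q}=\gamma_{j,q}(t_{j+1})-\gamma_{j,q}(t_j)-\ell_jq .$$
Then $D_{j,q}=O(\ell_j)$. Using the partition of unity $\beta_q(p)=\prod_{i=1}^n\max\{0,1-|p_i-q_i|/\kappa\}$, define
$$d_j(p)=\sum_{q\in\kappa Z^n}\beta_q(p)D_{j,q},\qquad X_j(p)=t_jp+\sum_{0\le i<j}d_i(p).$$
We have $d_j(p)=O(\ell_j)$. The Lipschitz constant of $d_j$ is at most $C\ell_j/\kappa$, so that of $X_j$ is at most $Ct_j/\kappa$.

*Construction of the surfaces.* Set
$$N=\lceil\kappa^{-4}\sqrt{t_0}\,\rceil,\qquad r_j=(N-j)\kappa^4\quad(0\le j\le N).$$
Then $\sqrt{t_0}\le r_0\le\sqrt{t_0}+1$ and $r_N=0$. Since $\log(1+\kappa^2)\ge\kappa^2/2$,
$$0\le r_j-r_i\le2\kappa^2\log(t_i/t_j)\qquad(j\le i). \tag{3.3}$$

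For a unit vector $e$ let $Y(\cdot,e)$ be affine on each $[t_j,t_{j+1}]$, with $Y(t_j,e)=X_j(r_je)$. The function $Y$ is continuous on $[t_0,t_N]\times S^{n-1}$. Moreover $Y(t_0,e)=t_0r_0e$, and $Y(t_N,e)$ does not depend on $e$.

By the Lipschitz bound, $X_{j+1}(r_{j+1}e)-X_{j+1}(r_je)=O(\kappa^3t_j)=O(\kappa\ell_j)$. Hence
$$Y(t_{j+1},e)-Y(t_j,e)=\ell_jr_je+d_j(r_je)+O(\kappa\ell_j), \tag{3.4}$$
and in particular
$$\partial_tY(t,e)=r_je+O(1)\qquad(t_j<t<t_{j+1}). \tag{3.5}$$

**Lemma 3.1.** *There is $C_*\ge1$, depending only on $n$ and $B$, such that for each unit vector $e$ there is an a.c. function $z_e:[t_0,t_N]\to R^n$ with $z_e(t_0)=t_0r_0e$,*
$$|z_e(t)-Y(t,e)|\le C_*\kappa t\qquad(t_0\le t\le t_N), \tag{3.6}$$
*and, for $1\le i\le N$ and $p=r_ie$,*
$$J_p(t_0,t_i,z_e)\le\sum_{j<i}\mu_j(p)+C\sqrt\kappa\,t_i. \tag{3.7}$$

*Proof.* We first replace the averages $d_j$ by actual displacements, using the standard greedy rounding of convex combinations. Put $R_0=0$. Suppose that $R_j$ is defined. The vectors $D_{j,q}-d_j(r_je)$ have mean zero with the weights $\beta_q(r_je)$. So there is $q_j$ such that $\beta_{q_j}(r_je)>0$ and
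$$R_j\cdot\big(D_{j,q_j}-d_j(r_je)\big)\le0.$$
Put $R_{j+1}=R_j+D_{j,q_j}-d_j(r_je)$. Then
$$|q_j-r_je|\le\sqrt n\,\kappa,\qquad |R_j|^2\le C\sum_{i<j}\ell_i^2\le C\kappa^2t_j^2. \tag{3.8}$$
Set $P_j=Y(t_j,e)+R_j$ and $\gamma_j=\gamma_{j,q_j}$. By (3.4) and (3.8),
$$P_{j+1}-P_j=\gamma_j(t_{j+1})-\gamma_j(t_j)+O(\kappa\ell_j).$$

Choose $\xi_j$ which satisfies (1.1) with $\eta=\kappa$ and for which $|\gamma_j(t_j)+\xi_j-P_j|\le L$. The endpoints of $\gamma_j+\xi_j$ differ from $P_j$ and $P_{j+1}$ by $O(\kappa\ell_j)$. On $[t_j,t_{j+1}]$ define
$$z_e=\gamma_j+\xi_j+\zeta_j .$$
Here $\zeta_j$ is continuous, vanishes on $[t_j+\kappa\ell_j,t_{j+1}-\kappa\ell_j]$, is affine on the two remaining intervals, and is chosen so that $z_e(t_j)=P_j$ and $z_e(t_{j+1})=P_{j+1}$. Thus $|\zeta_j'|\le C$ and $\|\zeta_j'\|_{L^2}^2\le C\kappa\ell_j$.

In passing from $\gamma_j$ to $z_e$, the integral of $V$ increases by at most $(1+2B)\kappa\ell_j$. The other part of $J_{q_j}$ increases by at most
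$$\|\gamma_j'-q_j\|_{L^2}\|\zeta_j'\|_{L^2}+\tfrac12\|\zeta_j'\|_{L^2}^2\le C\sqrt\kappa\,\ell_j.$$
Therefore
$$J_{q_j}(t_j,t_{j+1},z_e)\le\mu_j(q_j)+C\sqrt\kappa\,\ell_j. \tag{3.9}$$
In particular $z_e(t)=P_j+(t-t_j)q_j+O(\ell_j)$ on this interval. Together with (3.5) and (3.8) this proves (3.6).

Let $p=r_ie$ and $j<i$. By (3.3) and (3.8),
$$\omega(|p-q_j|)\le C\kappa\big(1+\log(t_i/t_j)\big)^2\le C\kappa(t_i/t_j)^{1/2}.$$
It follows from (3.1), (3.2) and (3.9) that
$$J_p(t_j,t_{j+1},z_e)\le\mu_j(p)+C\sqrt\kappa\,\ell_j+C\kappa\,\ell_j(t_i/t_j)^{1/2}.$$
Since $\sum_{j<i}\ell_jt_j^{-1/2}\le\sqrt2\int_0^{t_i}t^{-1/2}dt\le3\sqrt{t_i}$, summation gives (3.7). ∎

*Proof of Proposition 3.1.* Set
$$\Omega=\{(t,x):\ t_0\le t\le t_N,\ \min_{|e|=1}|x-Y(t,e)|\le C_*\kappa t\}.$$
By (3.6) this compact set contains the graph of every $z_e$.

Let $\varphi$ be as in the statement. Assume that $x$ is a $(V-\varphi)$-minimal solution on $[s,\infty)$ with $|x(s)|,|x(s+1)|\le M$. By Proposition 2.1,
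$$|x(t)|\le A\,t\log t\qquad(t\ge s+3), \tag{3.10}$$
where $A$ depends only on $s,M,B$. Put $\delta(t)=\min_{|e|=1}|x(t)-Y(t,e)|$ for $t\in[t_0,t_N]$.

*Step 1: $x$ meets the surfaces, but only late.* For large $t_0$ we have $t_N>t_0/\kappa$. On $[t_0,t_0/\kappa]$, relations (3.3) and (3.5) give $Y(t,e)=tr_0e+O(t)$. Since $r_0\ge\sqrt{t_0}$, it follows from (3.10) that for large $t_0$
$$\delta(t)>2C_*\kappa t\quad(t_0\le t\le t_0/\kappa),\qquad \big(Y(t_0,e)-x(t_0)\big)\cdot e>0\quad(|e|=1).$$

The map $(t,e)\mapsto Y(t,e)-x(t)$ is constant on $\{t_N\}\times S^{n-1}$. Collapsing this set to a point, we obtain a continuous vector field on the closed unit ball which points outward on the boundary. By Brouwer's theorem it has a zero.

Hence there is a first time $t^*\in(t_0/\kappa,t_N]$ with $\delta(t^*)=2C_*\kappa t^*$. Fix a unit vector $e$ with
$$|x(t^*)-Y(t^*,e)|=2C_*\kappa t^*. \tag{3.11}$$
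Let $i$ be the largest index with $t_i\le(1-\kappa)t^*$, and put $p=r_ie$. Then
$$\kappa t^*\le t^*-t_i\le2\kappa t^*,\qquad t_0<\kappa t^*. \tag{3.12}$$

*Step 2: a lower bound for the cost of $x$.* Let $t\in[t_0,t^*]$. If the distance from $(t,x(t))$ to $\Omega$ were less than $H$, then (3.5) would give
$$\delta(t)\le H+C_*\kappa(t+H)+(r_0+C)H<2C_*\kappa t.$$
The last inequality holds for large $t_0$ because $r_0\le\sqrt{t_0}+1$. This contradicts the choice of $t^*$. Thus $\varphi(t,x(t))=0$ on $[t_0,t^*]$. As $V\ge0$, we obtain
$$J_p^{V-\varphi}(s,t^*,x)\ge\sum_{j<i}\mu_j(p)-\epsilon t_0. \tag{3.13}$$

*Step 3: a better function.* Let $w$ coincide with $x$ at $s$ and $t^*$, coincide with $z_e$ on $[t_0,t_i]$, and be affine on $[s,t_0]$ and on $[t_i,t^*]$.

On $[s,t_0]$ we have $w'-r_0e=(sr_0e-x(s))/(t_0-s)$, which has norm at most $1$ for large $t_0$. By (3.3) and (3.12),
$$J_p(s,t_0,w)\le Ct_0\big(1+\log(t^*/t_0)\big)^2\le C\sqrt{t_0t^*}\le C\sqrt\kappa\,t^*.$$

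On $[t_i,t^*]$, relations (3.3), (3.5) and (3.12) give $\partial_tY(t,e)=p+O(1)$. Combining this with (3.6), (3.11) and (3.12), we get
$$x(t^*)-z_e(t_i)=(t^*-t_i)p+O(\kappa t^*).$$
So $w'=p+O(1)$ on this interval, and $J_p(t_i,t^*,w)\le C\kappa t^*$.

Finally, $\varphi=\epsilon$ on the graph of $z_e$. Hence (3.7) yields
$$J_p^{V-\varphi}(s,t^*,w)\le\sum_{j<i}\mu_j(p)+C\sqrt\kappa\,t^*-\epsilon(t_i-t_0). \tag{3.14}$$
Since $x$ is minimal, (3.12)–(3.14) imply
$$C\sqrt\kappa\,t^*\ge\epsilon(t_i-2t_0)\ge\epsilon(1-4\kappa)t^*\ge\epsilon t^*/2 .$$
This is impossible if $\kappa$ was chosen with $C\sqrt\kappa<\epsilon/2$. None of the requirements on $t_0$ depended on $\varphi$ or $x$, so the proposition follows. ∎

## 4. Proof of Theorems 1.1 and 1.2

We use three properties of an admissible algebra $\mathfrak V$.

- It is closed under maxima and minima, being a closed unital algebra.
- It is closed under convolution with compactly supported finite measures, by uniform continuity and translation invariance.
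- It separates two points unless their difference lies in $\Pi$. Indeed, if $V(a)=V(b)$ for all $V\in\mathfrak V$, then the same holds for all translates of each $V$.

*Proof of Theorem 1.1.* By Corollary 2.1 the set $\mathcal F(s,M)\cap\mathfrak V^\nu$ is closed in $\mathfrak V^\nu$. We show that its interior is empty.

Let $V\in\mathfrak V^\nu$, $\epsilon\in(0,1]$, and let $\nu_0\le\nu$ be finite. For large $H$ there is a smooth probability density $\theta$ on $R\times R^n$, supported in the ball of radius $H/3$ about the origin, whose derivatives of order at most $\nu_0$ have $L^1$ norms at most $1$.

Take $\Omega$ from Proposition 3.1. Choose a continuous function $\chi$ with values in $[0,\epsilon]$ which equals $\epsilon$ within distance $H/3$ of $\Omega$ and vanishes at distance at least $2H/3$. Then $V-\chi*\theta\notin\mathcal F(s,M)$.

Since $\Pi=\{0\}$, the algebra separates points. By the Stone–Weierstrass theorem and truncation, there are $\chi_j\in\mathfrak V$ with $0\le\chi_j\le\epsilon$ which converge to $\chi$ locally uniformly. The functions $V-\chi_j*\theta$ belong to $\mathfrak V^\nu$, are uniformly bounded, and converge locally uniformly to $V-\chi*\theta$. By Corollary 2.1 one of them lies outside $\mathcal F(s,M)$. Its derivatives of order at most $\nu_0$ differ from those of $V$ by at most $\epsilon$. So the interior is empty.

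By Baire's theorem
$$\mathcal G=\mathfrak V^\nu\setminus\bigcup_{s,M=1}^\infty\mathcal F(s,M)$$
is a dense $G_\delta$ set. A minimal solution on any half-line restricts to one on $[s,\infty)$ with $s$ a positive integer. Hence no $V\in\mathcal G$ has a minimal solution. ∎

*Proof of Theorem 1.2.* By Proposition 2.3, (i) implies (ii), and clearly (ii) implies (iii). Assume that (i) fails. Then $\Pi$ spans $\{0\}\times E$, where $E$ is a proper subspace of $R^n$.

The elements of $\mathfrak V$ which are invariant under translations by $E$ form an admissible algebra $\mathfrak W$ on $R\times E^\perp$. The vectors required in (1.1) are obtained by orthogonal projection. We show that $\mathfrak W$ separates points.

Let $Q$ be the closed parallelepiped spanned by a basis of $\{0\}\times E$ contained in $\Pi$, with $Q=\{0\}$ if $E=\{0\}$. Let $a\neq b$ belong to $R\times E^\perp$. Then $\mathfrak V$ separates every point of $a+Q$ from every point of $b+Q$. By compactness, taking finitely many maxima and minima, we find $V\in\mathfrak V$ with $V<0$ on $a+Q$ and $V>0$ on $b+Q$. The average of the translates of $V$ over $Q$ belongs to $\mathfrak W$ and separates $a$ from $b$.

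Thus $\mathfrak W$ has no common nonzero period. By Theorem 1.1 some $W\in\mathfrak W^\infty$ has no minimal solution in $E^\perp$. Regard $W$ as an element of $\mathfrak V^\infty$. The functional $I^W$ is the sum of the corresponding functional in $E^\perp$ and the kinetic term in $E$. The projection onto $E^\perp$ of a minimal solution in $R^n$ would therefore be minimal. Hence (iii) fails. ∎

*Proof of Corollary 1.1.* Suppose that $S$ exists, and fix $t\ge s+1$ and $a\in R^n$. By (1.2),
$$S(t+1,b)\ge S(t-1,a)-U^V(t-1,t+1,a,b)\ge-\tfrac14|b-a|^2-\mathrm{const}.$$
The function $U^V(t,t+1,a,\cdot)$ is lower semicontinuous and is at least $\frac12|b-a|^2+\inf V$. So the infimum in (1.2) is attained for $T_1=t$, $T_2=t+1$. Concatenating minimizers, we obtain $x:[s+1,\infty)\to R^n$ such that for each integer $j\ge2$
$$I^V(s+1,s+j,x)=S(s+1,x(s+1))-S(s+j,x(s+j)).$$
By (1.2) the right side is at most $U^V(s+1,s+j,x(s+1),x(s+j))$. Thus $x$ is minimal, a contradiction. ∎

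## 5. Proof of Theorem 1.3

The function $y$ is increasing and $y(t)\ge1+t$. Set
$$\sigma(t)=\int_0^t\frac{d\tau}{y(\tau)}\le\log(1+t).$$
The classical Jacobi substitution $x=yv$ gives
$$|x'|^2+k|x|^2=y^2|v'|^2+(yy'|v|^2)'.$$
So $x$ is a minimizer for (1.3) with fixed endpoints if and only if $v$ is one for
$$G(T_1,T_2,v)=\int_{T_1}^{T_2}\Big[\tfrac12y^2|v'|^2+V(t,yv)\Big]dt .$$

**Lemma 5.1.** *Let $0\le V\le B$, $s\ge0$ and $s_0=64y(s+1)^2$. Let $v$ minimize $G$ on $[s,T]$ with fixed endpoints. For $s_0\le t\le T$ put $\lambda(t)=\max_{s_0\le\tau\le t}|v(\tau)-v(s)|$. Then*
$$\int_s^ty^2|v'|^2d\tau\le y(s+1)^2\lambda(t)^2+2Bt, \tag{5.1}$$
$$\int_{s_0}^t|v'|\,d\tau\le\tfrac12\lambda(t)+4\sqrt B\,\sigma(t). \tag{5.2}$$

*Proof.* To obtain (5.1), compare $v$ with the function which passes affinely from $v(s)$ to $v(t)$ on $[s,s+1]$ and is then constant.

Let $a=2^is_0<t$ with an integer $i\ge0$, and let $b=\min\{2a,t\}$. By the Cauchy–Schwarz inequality and (5.1),
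$$\int_a^b|v'|\,d\tau\le\frac{\sqrt a}{y(a)}\Big(y(s+1)\lambda(t)+2\sqrt{Ba}\Big)\le\frac{y(s+1)\lambda(t)}{\sqrt a}+4\sqrt B\int_{a/2}^a\frac{d\tau}{y}.$$
Summing over $i$ and using $\sum_{i\ge0}2^{-i/2}<4$, we get (5.2). ∎

*Proof of Assertion 1.* We may assume that $0\le V\le B$. For $T>s_0$ let $v_T$ minimize $G$ with $v_T(s)=v_T(T)=z/y(s)$. Then $\lambda(T)\le\int_{s_0}^T|v_T'|\,d\tau$, and (5.2) gives
$$\lambda(T)\le8\sqrt B\,\sigma(\infty)<\infty. \tag{5.3}$$
By (5.1) and (5.3), the functions $yv_T$ are bounded in $H^1$ on each bounded interval. It remains to apply Proposition 2.2 to the potential $\frac12k|x|^2+V$. ∎

*Proof of Assertion 2.* Choose a smooth $g:R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $c_0=\sqrt{\epsilon/2}$ and
$$V(t,x)=\epsilon-\epsilon\sum_{m\in Z}g\Big(\sqrt{1+|x|^2}-y(t)\big(8m-c_0\sigma(t)\big)\Big). \tag{5.4}$$
The terms have disjoint supports. So $0\le V\le\epsilon$, and $V$ has the required regularity. Write $x=yv$ and $\vartheta=|v|+c_0\sigma$. Since $0\le\sqrt{1+|x|^2}-|x|\le1$,
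$$V=0\ \text{ if }\vartheta\in8Z,\qquad V=\epsilon\ \text{ if }\operatorname{dist}(\vartheta,8Z)\ge3/y. \tag{5.5}$$

Suppose that $x=yv$ is a minimal solution on $[s,\infty)$. The constants implied by $O(\cdot)$ may now depend on $x$, $s$ and $y$. By (5.2),
$$\lambda(t)\le2|v(s_0)-v(s)|+8\sigma(t).$$
Hence along this solution $\vartheta(t)=O(\log t)$. On the other hand $\vartheta(t)\ge c_0\sigma(t)\to\infty$.

Let $m$ be a large integer. Let $T_2$ be the first time at which $\vartheta=8m-3/y$, and let $T_1$ be the last earlier time at which $\vartheta=8m-4$. Then $T_2\to\infty$ as $m\to\infty$, and $m=O(\log T_2)$. Also $\vartheta(T_2)-\vartheta(T_1)\ge1$.

By (5.5) we have $V(t,x(t))=\epsilon$ on $[T_1,T_2]$. Moreover,
$$\tfrac12y^2|v'|^2+\epsilon\ge\sqrt\epsilon\,y|v'|+\tfrac\epsilon2\ge\tfrac{\sqrt\epsilon}2\big(y|v'|+c_0\big)\ge\tfrac\epsilon2\,y|\vartheta'|.$$
Since $y\ge T_1$ on this interval,
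$$G(s,T_2,v)\ge\max\{\epsilon(T_2-T_1),\ \epsilon T_1/2\}\ge\epsilon T_2/3. \tag{5.6}$$

Write $v(T_2)=|v(T_2)|e$ with $|e|=1$. Define
$$w(t)=\Big(8m-c_0\sigma(t)-\frac{3\max\{0,t-T_2+1\}}{y(T_2)}\Big)e\qquad(s+1\le t\le T_2),$$
and let $w$ be affine on $[s,s+1]$ with $w(s)=v(s)$. Then $w(T_2)=v(T_2)$.

The first unit interval costs $O(m^2)$, and the last costs $O(1)$. Between them $8m-c_0\sigma>0$, so $V(t,yw)=0$ by (5.5), while $\frac12y^2|w'|^2=\epsilon/4$. Therefore
$$G(s,T_2,w)\le\epsilon T_2/4+O(\log^2T_2).$$
For large $m$ this contradicts (5.6) and the minimality of $x$. Theorem 1.3 is proved. ∎

*Proof of Corollary 1.2.* For $b\ge1$ the function $y_b(t)=(t+3)\log^b(t+3)$ and its derivative are positive, and
$$\frac{y_b''}{y_b}=\frac{b}{(t+3)^2\log(t+3)}+\frac{b(b-1)}{(t+3)^2\log^2(t+3)}.$$
We use comparison for linear equations with nonnegative coefficients. If $c\le1$, then $k\le y_1''/y_1$. So $y\le\mathrm{const}\cdot y_1$, and $\int dt/y$ diverges. If $c>1$, choose $b\in(1,c)$. Then $k\ge y_b''/y_b$ for large $t$. So $y$ is at least a positive multiple of $y_b$, and the integral converges. ∎

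*Proof of Corollary 1.3.* Take $k$ from Corollary 1.2 with $c=1$, take $V$ from (5.4), and set
$$f=\tfrac12|u|^2+\tfrac12k(t)|x|^2+V(t,x)+\rho(t).$$
The term $\rho$ does not affect minimality, so $f$ has no minimal solution. Clearly (Ai) holds and $f-\rho$ satisfies (Aii). Assumptions (Aiv) and (Av) hold because $k$ and $\nabla_xV$ are bounded and $f\ge\frac12|u|^2$.

Since $k>0$ and $\rho(t)\to\infty$, the nondecreasing function
$$\psi_1(r)=\inf_{t\ge0}\{\tfrac12k(t)r^2+\rho(t)\}$$
tends to infinity. Thus (Aiii) holds with $a=1$ and $\psi(r)=\min\{r/2,\ \psi_1(r)+r/(1+r)\}$. ∎
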